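\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\P{{\mathbf P}}
\def\Q{{\mathbf Q}}
\def\E{{\mathbf E}}
\def\I{{\mathbf I}}
\def\F{{\mathcal F}}
\def\eps{\varepsilon}

\begin{document}

\title[Energy harvesting and interference cancellation]{A sharp stability threshold for random multiple access with adaptive energy harvesting and ideal interference cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Foss, Kim and Turlikov showed that ALOHA with infinitely many users has critical input rate $ce^{-c}$ if each of the $q$ waiting messages charges its unit battery with probability $\mu(q)=c/q$ per slot. We keep their users, and let the receiver perform ideal successive interference cancellation with unlimited memory. It acknowledges at most one current transmitter per slot. Assume that the input is i.i.d.\ with an exponential moment, that $\mu(q)\in(0,1)$ is non-increasing, and that the total power $q\mu(q)$ increases to infinity and is eventually at most $\log q$. We prove that if
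$$
q\mu(q)-\log\log q-3\log\log\log q\to a\in[-\infty,\infty],
$$
then the critical input rate is $\min\{1,e^{1-a}\}$. In particular, the law $q\mu(q)=\log\log q$ gives stability at every rate below one, and the law $q\mu(q)=(1+\eps)\log\log q$ at no positive rate. If the total power is at most $c$ and a slot can bring more than one new message, then no protocol with these batteries and this decoder is stable above $1-e^{-c}$, whatever feedback it uses.

\medskip
\noindent{\bf Keywords:} random multiple access; energy harvesting; ALOHA; successive interference cancellation; positive recurrence; transience.
\end{abstract}

\maketitle

\section{Introduction}

A device that lives on harvested energy has to use a simple access protocol. On a collision channel with infinitely many users, simple protocols tend to fail: Goldberg and Lapinskas \cite{GL} proved that every backoff protocol is unstable under Poisson input of any positive rate. Foss, Kim and Turlikov \cite{FKT} found that a shared energy source can supply the missing control (for finitely many harvesting users, see \cite{JE}). In their model each of the $q$ waiting messages is charged with probability $\mu(q)$ per slot. For $\mu(q)=c/q$ the critical input rate is $ce^{-c}\le e^{-1}$. They also remarked that stability is lost when the total power $q\mu(q)$ tends to zero or to infinity.

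We ask whether a harvesting law can make the same users fill the whole channel, and which laws do so. For this the receiver has to make use of collided slots. The standard tool is successive interference cancellation, in which decoded messages are subtracted from stored signals \cite{CGH,Liva}. With it, a tree algorithm reaches throughput $0.693$ \cite{YG}, and frame-based schemes approach throughput one when the frame and the distribution of repetitions are matched to the number of users \cite{NP}. The scheme closest to ours is frameless ALOHA \cite{SP}, where a fixed batch of users transmits at random during a contention period. Stability and dynamics over successive frames or periods are studied in \cite{Kis,MLDL}. The users of \cite{FKT} have no frames or periods. They may transmit as soon as they are charged, and they hear only the reply to their own transmission.

In this paper we find the critical input rate for these users and a cancelling receiver, when the total power grows slowly and regularly. The rate equals one up to the total power
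$$
\log\log q+3\log\log\log q+1,
$$
and each further unit of energy per slot divides it by $e$. We also prove that a bounded total power cannot give throughput one, even with complete feedback.

The proofs borrow two ideas. We expose the stored signals gradually, as in the analysis of hypergraph collapse by Darling and Norris \cite{DN}, and encode the exposure by random thresholds, as Sellke \cite{Sel} did for epidemics. Stability comes from a wave of decoding that runs from old messages to new ones. It resembles the wave in spatially coupled random access \cite{LPLC}, although here the only structure is the order of arrivals.

\section{The model}

The users and the energy source are those of \cite{FKT}. There are $q_n$ messages at the start of slot $n=0,1,\ldots$, and $\xi_n$ further messages arrive in that slot. The $\xi_n$ are i.i.d.\ with mean $\lambda\in(0,1)$. Each message has a battery for one unit of energy, which is empty on arrival. A message that is charged at the start of slot $n$ transmits with probability $p\in(0,1]$, and a transmission empties its battery. Every other message, including the newcomers, is charged during the slot with probability $\mu_n=\mu(q_n)$. These choices are independent. We write $S_n$ for the set of transmitters in slot $n$, and call $c(q)=q\mu(q)$ the {\it total power}.

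The receiver stores all signals. Cancellation is ideal: once a message is known, the receiver can recognise and subtract its copies in any past or future signal. Thus, after slot $n$, if some $S_k$ with $k\le n$ has exactly one undecoded member, that member is decoded. This step is repeated as long as possible. Then, if $S_n$ contains decoded messages, the oldest of them is acknowledged and leaves. Hence
$$
q_{n+1}=q_n-\I(S_n\text{ contains a decoded message})+\xi_n .
$$
A decoded message goes on harvesting and transmitting until it is acknowledged.

The state of the system lists the messages in order of arrival, with ties broken arbitrarily. It records which messages are charged, which are decoded, and which sets of undecoded messages occur as remainders of stored signals. The states form a Markov chain, and there are finitely many of them for each value of $q$. Let $E_n$ consist of the initial messages and all those that arrive before slot $n$. Let $R_n\subset E_n$ be the set of messages that are undecoded at the start of slot $n$, so that $|R_n|\le q_n$.

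The {\it public history} $\F_n$ is generated by the initial state and by the arrivals, the sets $S_k$ and the acknowledgements in slots $k<n$. In Theorem \ref{t2} we allow a {\it general protocol}, with the same batteries, harvesting and decoder. There a charged message may base its decision to transmit on its identity, its private randomness, the history of its battery and all of $\F_n$. The receiver may acknowledge any decoded messages, on the basis of the public history.

\section{Main results}

We call the system {\it stable} if the mean time to reach the empty state is finite from every state, and the mean return time to it is finite. We call it {\it unstable} if $q_n\to\infty$ a.s.\ from every state. Put
$$
g(q)=\log\log q+3\log\log\log q,
$$
and let $\underline a\le\overline a$ be the lower and upper limits of $c(q)-g(q)$ in $[-\infty,\infty]$.

\begin{theorem}\label{t1}
Let $p\in(0,1]$, let $\E e^{s\xi_0}<\infty$ for some $s>0$, and let $0<\mu(q)<1$ for all $q$. Assume that $c(q)\to\infty$ and that, for all large $q$,
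\begin{equation}\label{reg}
\mu(q+1)\le\mu(q),\qquad c(q)\le c(q+1),\qquad c(q)\le\log q .
\end{equation}
Then the system is stable if $\lambda<\min\{1,e^{1-\overline a}\}$, and unstable if $\lambda>e^{1-\underline a}$.
\end{theorem}

\begin{theorem}\label{t2}
Let $\mu$ be any harvesting law with $\limsup c(q)\le c<\infty$. Assume that $\P(\xi_0\ge2)>0$ and $\lambda>1-e^{-c}$. Then, under every general protocol,
$$
\liminf_{n\to\infty}q_n/n\ge\lambda-(1-e^{-c})\quad\text{a.s.}
$$
\end{theorem}

\begin{remark}
Take Poisson input and a law $0<\mu<1$ that satisfies \eqref{reg} and has $\underline a=\overline a=a$. By the two theorems, the system is stable for every $\lambda<1$ if and only if $c(q)\to\infty$ and $a\le1$. For $c(q)=\alpha\log\log q$, the critical rate is one if $0<\alpha\le1$ and zero if $\alpha>1$.
\end{remark}

\begin{remark}
The constant has an informal explanation. During congestion $q_n\approx\lambda n$. Suppose that a fraction $w/\log\log n$ of $E_n$ is eventually decoded. Then slot $n$ decodes a given message with probability about $\mu_ne^{-c(q_n)+w}$. Summation over later slots gives $w=\lambda^{-1}e^{w-a}$. This equation has a solution, so that congestion can persist, exactly when $\lambda\ge e^{1-a}$.
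\end{remark}

\begin{remark}
The expression $1-e^{-c}$ also appears in the bound of Paolini, Liva and Chiani \cite{PLC} for coded slotted ALOHA without feedback, where the number of transmissions in a slot is asymptotically Poisson. In Theorem \ref{t2} the users may coordinate, and the bound comes from the unit batteries.
\end{remark}

\section{Auxiliary lemmas}

The first lemma eliminates the batteries from the description of the system. Let $b_{i,n}$ and $\pi_{i,n}$ be the conditional probabilities, given $\F_n$, that message $i$ is charged at the start of slot $n$ and that it transmits in this slot. Both are zero in the slot of its arrival.

\begin{lemma}\label{l1}
(I) Under any general protocol, the messages transmit in slot $n$ independently given $\F_n$, and $\pi_{i,n}\le b_{i,n}$. If message $i$ transmits, then $b_{i,n+1}=0$. If it is silent, then
\begin{equation}\label{bayes}
1-b_{i,n+1}=\frac{(1-b_{i,n})(1-\mu_n)}{1-\pi_{i,n}} .
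\end{equation}
(II) For the ALOHA users there is $\eps_0=\eps_0(p)>0$ with the following property. Let $\pi_{i,s}=0$. As long as $\mu_n\le\eps_0$ and $\mu_{n+1}\ge(1-\eps_0)\mu_n$ for $n\ge s$, we have $\pi_{i,n}\le3\mu_n$ and, in every slot in which $i$ is silent,
\begin{equation}\label{track}
|\pi_{i,n+1}-(1-p)\pi_{i,n}-p\mu_n|\le7\mu_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
The private data of different messages are independent given $\F_n$. This follows by induction: observing $S_n$ imposes a separate condition on each message, acknowledgements reveal nothing more, and charging is independent with an $\F_n$-measurable probability. An uncharged message is silent, so Bayes' formula gives \eqref{bayes}.

For ALOHA, $\pi_{i,n}=pb_{i,n}$, and \eqref{bayes} becomes
$$
\pi_{i,n+1}=(1-p)\pi_{i,n}+p\mu_n+\frac{(1-p)\pi_{i,n}(\pi_{i,n}-\mu_n)}{1-\pi_{i,n}} .
$$
If $\pi_{i,n}\le3\mu_n$ and $\eps_0$ is small, this gives \eqref{track} and $\pi_{i,n+1}\le(3-2p+7\eps_0)\mu_n\le3\mu_{n+1}$.
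\end{proof}

The lemma remains true if we also condition on all future arrivals.

The second lemma concerns an {\it exploration} of a finite set $W$ of messages. Each step is chosen on the basis of what has been revealed and of independent randomness. A step adds a new message to $W$, deletes a message from $W$ for good, or creates a {\it hidden set} $S$. A hidden set contains each element of a chosen set $E\subset W$ independently with a chosen probability $m\in(0,1)$. It is {\it released} as soon as $|S\cap W|\le1$, and then $S\cap W$ is revealed. Nothing else about $S$ is revealed. Simultaneous releases are handled one at a time.

\begin{lemma}\label{l2}
(I) The revealed process may be generated by independent draws as follows. On creation, a hidden set receives a threshold $K$ with
$$
\P(K=k)=km^2(1-m)^{k-1},\qquad k\ge1 .
$$
It is released as soon as $|E\cap W|\le K$. At that moment $S\cap W=\{i\}$ with probability $1/K$ for each $i\in E\cap W$, and otherwise $S\cap W$ is empty. For integer $k\ge1$,
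\begin{equation}\label{K}
\P(K\ge k)=(1+(k-1)m)(1-m)^{k-1},\qquad \E(K^{-1};K\ge k)=m(1-m)^{k-1}.
\end{equation}
(II) Choose $\mathcal C\subset W$ at a stopping time, and suppose that every hidden set created later has $E=W$ at its creation. Let $\Theta$ be the sum of $1/K$ over those later sets that have been released. Let $V$ be the number of messages of $\mathcal C$ that have been neither deleted nor revealed in a released set. Then, for $h\ge0$ and $\zeta,\Delta>0$ chosen at that stopping time,
$$
\P\big(\text{at some step }\Theta\ge h\text{ and }V\ge(1+\zeta)(|\mathcal C|e^{-h}+\Delta)\big)\le e^{-\zeta\Delta},
$$
conditionally on the past.
\end{lemma}

\begin{proof}
(I) The variable $K+1$ is the position of the second success in Bernoulli$(m)$ trials. Hence $\P(K\le k)=\P({\rm Bin}(k+1,m)\ge2)$, which gives the first formula in \eqref{K}. The second is a geometric sum. With $k=|E|$, these formulas give the correct probabilities of an immediate release and of $S=\{i\}$.

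By induction, given the revealed information, the unreleased sets $S\cap W$ are independent Bernoulli subsets of their sets $E\cap W$, each conditioned to have at least two elements. Indeed, this condition after a deletion implies the same condition before it. If a deletion reduces $|E\cap W|$ from $k+1$ to $k$, the set is therefore released with probability
$$
\frac{km^2(1-m)^{k-1}}{\P({\rm Bin}(k+1,m)\ge2)}=\P(K=k\mid K\le k),
$$
and its remaining member is uniform. The threshold description has the same transition probabilities.

(II) Include each threshold in the filtration when it is drawn. The release of a later set reduces $V$ by one with probability $V/K$. It therefore multiplies the expectation of $\binom Vr$ by $1-r/K\le e^{-r/K}$, for $0\le r\le V$. Other steps do not increase $V$. Multiplying by $(\alpha e^\Theta)^r$ and summing over $r$ shows that $(1+\alpha e^\Theta)^V$ is a supermartingale for $\alpha>0$. Take $\alpha=\zeta e^{-h}$, and use the maximal inequality and $(1+\zeta)\log(1+\zeta)\ge\zeta$.
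\end{proof}

The last lemma is deterministic. It says that the decoding wave starts, and that it reaches the newest messages. Fix a real $a'$ and $0<\lambda'<\min\{1,e^{1-a'}\}$, and put
\begin{equation}\label{par}
\zeta=N^{-1/20},\quad x_j=2\log N+\lambda'\zeta j,\quad z_j=\log x_j,\quad \bar c_j=z_j+3\log z_j+a'.
\end{equation}

\begin{lemma}\label{l3}
There are constants $\beta>1$, $c^*$ and $y^*$ such that the following holds for all large $N$. Let $x_r\ge(\log N)^\beta$ and $\zeta\bar c_r\le1$. For $0\le j\le r$, let $c_j\in[c^*,\bar c_j]$ and $y_j\ge0$, and put
$$
h_j=\zeta c_je^{-y_j},\qquad H_j=\sum_{i=j}^{r-1}h_i,\qquad u_j=e^{-H_j}.
$$
Suppose that, for $0\le j<r$, we have $|c_{j+1}-c_j|\le2\zeta c_j$ and
\begin{align}
y_j&\le c_ju_j+\sqrt\zeta,\label{one}\\
y_{j+1}-y_j&\le\zeta(\lambda'c_ju_j+2y_j+1).\label{two}
\end{align}
Then $y_r\le y^*$.
\end{lemma}

\begin{proof}
Put $\kappa=e^{-a'}/\lambda'>1/e$, $\delta=(\kappa-1/e)/2$ and $\beta=2e^{1/\delta}$. We take $c^*\ge2$. Note that $u_{j+1}-u_j\ge u_jh_j$. Below, $o(1)$ is uniform in $j$ as $N\to\infty$.

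Let $j_0$ be the first index with $x_{j_0}\ge2x_0$. We first show that $u_{j_0}\le1/2$. Otherwise $u_j>1/2$ for all $j\ge j_0$, so $ce^{-cu_j}$ decreases in $c\ge2$. Put
$$
w_j=z_j(1-u_j),\qquad d_j=\log\frac{z_{j+1}}{z_j}=(1+o(1))\frac{\lambda'\zeta}{x_jz_j}.
$$
By \eqref{one} and $\bar c_j\ge z_j$, for $j_0\le j<r$,
$$
h_j\ge\zeta\bar c_je^{-\bar c_ju_j-\sqrt\zeta}\ge(1-o(1))\frac{\zeta e^{w_j-a'}}{x_jz_j^2}=(1-o(1))\frac{\kappa d_je^{w_j}}{z_j}.
$$
Therefore
\begin{align*}
w_j-w_{j+1}&=z_{j+1}(u_{j+1}-u_j)-(z_{j+1}-z_j)(1-u_j)\\
&\ge d_je^{w_j}\big(\kappa u_j-w_je^{-w_j}-o(1)\big)\ge\delta d_je^{w_j}.
\end{align*}
For the last step, if $w_j\le\sqrt{z_j}$ then $u_j=1-o(1)$ and $w_je^{-w_j}\le1/e$; otherwise $w_je^{-w_j}=o(1)$ and $u_j>1/2$. By convexity, $e^{-w_{j+1}}-e^{-w_j}\ge\delta d_j$. Summation gives $\log(z_r/z_{j_0})\le1/\delta$. This is impossible, since $z_r/z_{j_0}\ge\beta-o(1)$.

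Hence $u_j\le1/2$ for $j\le j_0$, and \eqref{one} gives $h_j\ge\zeta e^{-\bar c_j/2}\ge\zeta x_j^{-2/3}$ for these $j$. It follows that $H_0\ge\int_{x_0}^{2x_0}x^{-2/3}dx\ge x_0^{1/3}/2$, and so $c_0u_0=o(1)$.

Put $\eps=(1-\lambda')/4$ and $y^*=\log(1/\eps)$. Let $k$ be the last index with $c_ku_k\le\eps$. Then $k<r$, $y_k\le2\eps\le y^*$, and
$$
H_k=h_k+H_{k+1}\le1+\log(2c_k/\eps).
$$
Choose $c^*$ so large that this bound implies $2H_k/\eps\le c_k/2$ and $2(2y^*+1)H_k/c_k\le\eps$. Let $\Phi_j=1-e^{-y_j}-\lambda'u_j$. By concavity and \eqref{two},
$$
\Phi_{j+1}-\Phi_j\le e^{-y_j}(y_{j+1}-y_j)-\lambda'u_jh_j\le h_j(2y_j+1)/c_j .
$$
Suppose that $y_i\le y^*$ for $k\le i<j$. For these $i$ we have $|c_{i+1}-c_i|\le2h_ie^{y_i}\le2h_i/\eps$, and hence $c_i\ge c_k/2$. Thus $\Phi_j\le\Phi_k+\eps\le3\eps$, which gives $e^{-y_j}\ge1-\lambda'-3\eps=\eps$. So $y_j\le y^*$, and induction completes the proof.
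\end{proof}

\section{Proof of Theorem \ref{t1}}

By \eqref{reg}, for large $q\le q'$,
\begin{equation}\label{lip}
1\le\mu(q)/\mu(q')\le q'/q,\qquad 1\le c(q')/c(q)\le q'/q .
\end{equation}
The empty state is accessible from every state. Indeed, with positive probability nothing arrives, all batteries are emptied, and then the messages are charged and transmit one at a time. From the empty state one can reach, for arbitrarily large $N$, the state with $N$ uncharged, undecoded messages and no stored signals.

Constants $C$ may change from line to line. They do not depend on the initial state.

\subsection{Stability}

Choose a real $a'>\overline a$ and $\lambda'$ with $\lambda<\lambda'<\min\{1,e^{1-a'}\}$. We use \eqref{par} and the constants of Lemma \ref{l3}. Let $L(q)=\exp((\log q)^{\beta+1})$ for $q\ge1$, and $L(0)=1$. The main task is to show that, for large $N$ and every initial state with $q_0=N$,
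\begin{equation}\label{goal}
\P\big(q_n\ge N/2\text{ for all }n\le L(N)\big)\le\exp(-N^{1/3}).
\end{equation}
We write $O^*(x)$ for a quantity whose absolute value is at most $x(\log N)^C$.

\smallskip
{\it Step 1: blocks.} Let $n_0=\lceil\sqrt N\rceil$. Except with probability $Ce^{-\sqrt N/C}$, at most $n_0$ messages arrive before slot $n_0$, and every initially charged message transmits before that slot. We condition on any such history $\F_{n_0}$. Define
$$
\ell_j=\lceil\zeta q_{n_j}\rceil,\qquad n_{j+1}=n_j+\ell_j,\qquad m_j=\mu(q_{n_j}),\qquad c_j=c(q_{n_j}).
$$
Block $j$ consists of the slots $n_j\le n<n_{j+1}$. Call it {\it regular} if $q_{n_j}\ge N/2$ and at most $\lambda'\ell_j$ messages arrive in it. Let $r_0$ be the first index with $x_{r_0}\ge(\log N)^\beta$, and put
$$
J=r_0+\Big\lceil\frac{2x_{r_0}}{(1-\lambda')\zeta}\Big\rceil=O^*(1/\zeta).
$$
Let $B$ be the event that blocks $0,\ldots,J$ are all regular.

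In a regular block, $|q_n-q_{n_j}|\le\ell_j$ for $n_j\le n\le n_{j+1}$. By \eqref{lip}, the ratios $\mu_n/m_j$ and $c(q_n)/c_j$ are then within $2\zeta$ of one. Also, $\log q$ grows by at most $\lambda'\zeta+2/N$ over the block. So, for $j\le J$ and as long as the blocks are regular,
$$
\log q_{n_j}\le x_j,\qquad c(\lceil N/2\rceil)\le c_j\le\bar c_j=O(\log\log N).
$$
If $B$ fails, the first irregular block starts by time $n_0+Je^{x_J}\le L(N)$. By Chernoff's inequality, the probability that $B$ fails and this block starts with $q\ge N/2$ is at most $(J+1)e^{-\zeta N/C}$. Hence \eqref{goal} will follow from $\P(B)\le e^{-\sqrt N/3}$.

\smallskip
{\it Step 2: a system without batteries.} Let $\Q$ be the law under which, from slot $n_0$ on, each of the $q_n$ messages transmits independently with probability $\mu_n$. The arrivals and the receiver are unchanged. We prove that
\begin{equation}\label{QB}
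\Q(B)\le e^{-\sqrt N}.
\end{equation}

Under $\Q$ the system is an exploration. The signals before $n_0$ are known. At the start of slot $n$ we have $W=R_n$. We reveal which decoded messages transmit, and create the hidden set $S_n\cap W$ with $E=W$ and $m=\mu_n$. Then we carry out the decoding, deleting decoded messages from $W$ one at a time, and add the newcomers to $W$. If the new hidden set is not released at once, nothing is decoded in this slot. Hence the acknowledgement, and with it $\mu_{n+1}$, depends only on revealed information. So Lemma \ref{l2} applies. Let $K_n$ be the threshold of slot $n$.

We need three estimates for each $j\le J$. All processes in them are stopped as soon as regularity fails.

(i) For every $v\in\{\zeta,2\zeta,\ldots\}$ with $v\le\log N$,
$$
\sum_{n=n_j}^{n_{j+1}-1}\frac{\I(K_n\ge v/\mu_n)}{K_n}\ge\sum_{n=n_j}^{n_{j+1}-1}\mu_n(1-\mu_n)^{v/\mu_n}-\zeta^2 .
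$$
The terms on the left lie in $[0,2m_j/\zeta]$, and by \eqref{K} their conditional means are at least the terms on the right. By the Azuma--Hoeffding inequality, each such bound fails with conditional probability at most $\exp(-\zeta^5q_{n_j}/(4c_j^2))$.

(ii) The event in Lemma \ref{l2}(II) does not occur for the stopping time $n_j$, for $\Delta=\zeta^2q_{n_j}$, for any $h\in\{0,\zeta,2\zeta,\ldots\}$ with $h\le\log N$, and for $\mathcal C=R_{n_j}$ or (if $j\ge1$) $\mathcal C=E_{n_j}\setminus E_{n_{j-1}}$. Each such event has probability at most $e^{-\zeta^3N/2}$.

(iii) The number of departures in block $j$ is at least the sum of their conditional probabilities minus $(1-\lambda')\ell_j/4$. This fails with probability at most $e^{-\zeta N/C}$.

There are at most $N$ statements in all, and each fails with probability at most $\exp(-N^{2/3})$. It remains to show that they cannot all hold on $B$. Suppose that they do.

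Fix $r$ with $r_0\le r\le J$. For $j\le r$ put
$$
Y_j=|R_{n_r}\cap E_{n_j}|,\qquad y_j=m_jY_j\le c_j,
$$
and define $h_j,H_j,u_j$ as in Lemma \ref{l3}. A slot $n$ in block $i<r$ has been released by time $n_r$ if and only if $K_n\ge|R_{n_r}\cap E_n|$. Moreover,
$$
\mu_n|R_{n_r}\cap E_n|\le(1+2\zeta)m_i(Y_i+\ell_i)=y_i+O^*(\zeta).
$$
Use (i) with the first grid point $v$ above this bound. It shows that the released slots of block $i$ have $\sum1/K_n\ge h_i-O^*(\zeta^2)$. Hence the released slots of blocks $j,\ldots,r-1$ have $\sum1/K_n\ge H_j-O^*(\zeta)$. The largest grid point $h$ in (ii) that does not exceed this sum satisfies $e^{-h}\le u_j+O^*(\zeta)$. Thus (ii), used at times $n_j$ and $n_{j+1}$, gives
$$
Y_j\le q_{n_j}\big(u_j+O^*(\zeta)\big),\qquad Y_{j+1}-Y_j\le\lambda'\ell_j\big(u_{j+1}+O^*(\zeta)\big).
$$
The first inequality implies \eqref{one}. Since $u_{j+1}=u_j+O^*(\zeta)$ and $m_{j+1}\le(1+2\zeta)m_j$, the second gives
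$$
y_{j+1}\le(1+2\zeta)y_j+\lambda'\zeta c_ju_j+O^*(\zeta^2),
$$
which implies \eqref{two}. By Lemma \ref{l3}, $|R_{n_r}|\le y^*q_{n_r}/c_r$.

Since $c_r\ge c(\lceil N/2\rceil)\to\infty$, at least $q_{n_r}/2$ decoded messages are present throughout block $r$. Each of its slots has a departure with conditional probability at least $1-e^{-c_r/3}$. By (iii), the block has at least $(1+\lambda')\ell_r/2$ departures, and so
$$
q_{n_{r+1}}\le\big(1-(1-\lambda')\zeta/2\big)q_{n_r},\qquad r_0\le r\le J .
$$
As $\log q_{n_{r_0}}\le x_{r_0}$, we get $q_{n_J}\le1$. This contradicts $B$ and proves \eqref{QB}.

\smallskip
{\it Step 3: change of measure.} Let $\Lambda_n$ be the density of $\P$ with respect to $\Q$ on $\F_n$, both conditioned on $\F_{n_0}$. Put $\Sigma_n=\sum_i(\pi_{i,n}/\mu_n-1)^2$, the sum being over the $q_n$ messages present. By Lemma \ref{l1}(I),
$$
\E_\Q(\Lambda_{n+1}^2\mid\F_n)=\Lambda_n^2\prod_i\Big(1+\frac{(\pi_{i,n}-\mu_n)^2}{\mu_n(1-\mu_n)}\Big)\le\Lambda_n^2e^{D_n},\qquad D_n=\frac{\mu_n\Sigma_n}{1-\mu_n}.
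$$
So $\Lambda_n^2\exp(-\sum_{k=n_0}^{n-1}D_k)$ is a non-negative $\Q$-supermartingale.

Until regularity fails, Lemma \ref{l1}(II) applies to every message. In particular, the sum of all $\pi_{i,n}$ over block $j$ is at most $4c_j\ell_j$. Let $B'$ be the part of $B$ on which each block $j\le J$ has at most $8c_j\ell_j$ transmissions. Chernoff's inequality gives $\P(B\setminus B')\le(J+1)e^{-\zeta N/2}$.

On $B'$, relations \eqref{track} and \eqref{lip} give, for a silent message,
$$
\Big|\frac{\pi_{i,n+1}}{\mu_{n+1}}-1\Big|\le(1-p)\Big|\frac{\pi_{i,n}}{\mu_n}-1\Big|+C\Big(\mu_n+\frac{1+\xi_n}{q_n}\Big).
$$
A transmitter or a newcomer contributes at most $4$ to $\Sigma_{n+1}$. We square the last display, use $((1-p)x+y)^2\le(1-p)x^2+y^2/p$, and note that $q_n\mu_n^2\le1$ and $1+\xi_n\le q_n$. The result is
$$
\Sigma_{n+1}\le(1-p)\Sigma_n+C(1+\xi_n+|S_n|).
$$
Hence $D_{n+1}\le(1-p/2)D_n+C\mu_n(1+\xi_n+|S_n|)$, while $D_{n_0}\le Cc_0$. Summing over the blocks gives
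$$
\sum_{n=n_0}^{n_{J+1}-1}D_n\le Cc_0+C\sum_{j\le J}\zeta c_j^2=O^*(1)\quad\text{on }B'.
$$
By the Cauchy--Schwarz inequality and optional stopping at $n_{J+1}$, we have $\P(B')^2\le\Q(B')e^{O^*(1)}$. Together with \eqref{QB}, this gives $\P(B)\le e^{-\sqrt N/3}$ and proves \eqref{goal}.

\smallskip
{\it Step 4: the drift.} Let $T=\lfloor L(N)\rfloor$ and $\sigma=\min\{n:q_n<N/2\}\wedge T$. Then $q_\sigma\le N+\sum_{n<T}\xi_n$, and $\P(\sum_{n<T}\xi_n\ge x)\le e^{-x/C}$ for $x\ge T$. Hence $\E L(q_\sigma)^2\le L(2T)^2+C=e^{O^*(1)}$. By \eqref{goal} and the Cauchy--Schwarz inequality,
$$
\E L(q_\sigma)\le L(N/2)+o(1)\le\tfrac23L(N)\le L(N)-\tfrac13\E\sigma
$$
for all $N$ larger than some $N_0$. This is a state-dependent Foster condition (cf.\ \cite{FK}). Iterating it shows that the mean time to reach the finite set $\{q\le N_0\}$ is at most $3L(q_0)$. Also, $\E L(q_1)<\infty$ from every state. Since the empty state is accessible from every state, the system is stable.

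\subsection{Instability}

Choose a real $a'<\underline a$ with $e^{1-a'}<\lambda$. Start with $N$ uncharged, undecoded messages and no stored signals. Put
$$
A_n=|E_n|,\qquad z_n=\log\log A_n,\qquad\delta_n=z_n^{-2},\qquad l_n=\lceil(2/p)\log z_n\rceil .
$$
Let $\tau$ be the first $n$ with $|R_n|<(1-\delta_n)A_n$. We prove that $\P(\tau=\infty)\to1$ as $N\to\infty$. The empty state is then transient. It is accessible from every state, so every state is transient, and $q_n\to\infty$ a.s.

In what follows, $o(1)$ refers to $N\to\infty$ and is uniform in all time indices. With probability $1-o(1)$,
$$
|A_n-N-\lambda n|\le(N+\lambda n)^{2/3}\quad\text{and}\quad\xi_n\le(\log A_n)^2\quad\text{for all }n .
$$
We condition on such an arrival sequence.

\smallskip
{\it Step 1: a stronger decoder.} By Lemma \ref{l1}(I), we may take i.i.d.\ uniform variables $U_{i,n}$ on $(0,1)$ and let a present message transmit when $U_{i,n}<\pi_{i,n}$. Define
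$$
m_n^\pm=(1\pm8\delta_n)\mu(A_n),\qquad G_n^\pm=\{i\in E_n:U_{i,n}<m_n^\pm\}.
$$
Let $n<\tau$. By \eqref{lip}, $1\le\mu_k/\mu(A_n)\le1+3\delta_n$ for $\max\{0,n-l_n\}\le k\le n$. Iterate \eqref{track} over the last $l_n$ slots, or from the last zero of $\pi_{i,k}$ if that is later, and use $(1-p)^{l_n}\le\delta_n$. This gives $\pi_{i,n}\le m_n^+$ for every message, so $S_n\subset G_n^+$. It also gives $\pi_{i,n}\ge m_n^-$ for every message that has been present and silent during the last $l_n$ slots.

Call slots $k<n$ {\it neighbours} of each other if $n-k\le l_n$. Slot $n$ has $O(l_n)$ neighbours. Let $\Gamma_n$ consist of the messages that arrived in the $l_n$ slots before $n$, together with the members of $G_k^+$ for all neighbours $k$ of $n$. Call slot $n$ {\it exceptional} if $n<l_n$ or $G_n^+\cap\Gamma_n\ne\emptyset$, and {\it ordinary} otherwise. In an ordinary slot $n<\tau$, each member of $G_n^-$ either transmits or has already left.

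Let $M_t$ be the smallest subset of $E_t$ with the following property: if $n<t$, and slot $n$ is exceptional or $|G_n^-\setminus M_t|\le1$, then $G_n^+\subset M_t$. These sets increase with $t$. Induction in the order of actual decoding shows that
$$
E_t\setminus R_t\subset M_t\qquad\text{for finite }t\le\tau .
$$
So it suffices to prove that, with probability $1-o(1)$,
\begin{equation}\label{Mt}
|M_t|\le\delta_tA_t\quad\text{for all }t .
\end{equation}

\smallskip
{\it Step 2: exceptional slots.} Recall that $A_nm_n^+\le2\log A_n$ and $\xi_n\le(\log A_n)^2$. For $n\ge l_n$, a union bound over a member of $G_n^+\cap E_k$ and a member of $G_n^+\cap\Gamma_n$, which may coincide, gives
$$
\E\big(|G_n^+\cap E_k|;\ n\text{ is exceptional}\big)\le\min\{1,A_k/A_n\}\frac{(\log A_n)^C}{A_n}.
$$
We sum over $n$ and add the slots with $n<l_n$. The expected number of messages of $E_k$ that lie in some exceptional $G_n^+$ is then at most $(\log A_k)^C$. This number of messages is non-decreasing in $k$. By Markov's inequality along dyadic values of $A_k$, with probability $1-o(1)$ it is at most $\sqrt{A_k}$ for all $k$.

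By Chernoff's inequality, with probability $1-o(1)$ we also have $|G_n^+|\le(\log A_n)^2$ for all $n$, and hence $|\Gamma_n|\le\delta_nA_n$ for all $n$. Let $\Omega$ be the event that both conclusions hold.

\smallskip
{\it Step 3: ordinary slots.} Fix $t$ and construct $M_t$ as follows. Start with $W=E_t$, and mark the members of all exceptional $G_n^+$ with $n<t$. Delete marked messages from $W$ one at a time, by a fixed rule. When an ordinary slot $n<t$ first has $|G_n^-\cap W|\le1$, mark all of $G_n^+\cap W$. {\it Abort} as soon as more than $A_k/z_k$ messages of $E_k$ are marked, for some $k\le t$. Thus the construction is aborted if and only if $|M_t\cap E_k|>A_k/z_k$ for some $k\le t$. For a set $I\subset[0,t)$ of slots, let $Z_k(I)$ count the marks put on $E_k$ by the ordinary slots in $I$.

Suppose that $I$ contains no two neighbours. Reveal all $U_{i,n}$ with $n\notin I$, and then those with $n\in I$ and $i\in\Gamma_n$. This determines which slots are exceptional. Reveal those slots completely. We work conditionally on this information, and assume that $|\Gamma_n|\le\delta_nA_n$ for $n\in I$.

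For ordinary $n\in I$, the sets $G_n^-$ are now independent Bernoulli$(m_n^-)$ subsets of $E_n\setminus\Gamma_n$. We may write $G_n^+$ as the union of $G_n^-$ and an independent Bernoulli subset with parameter
$$
m_n'=(m_n^+-m_n^-)/(1-m_n^-)\le17\delta_n\mu(A_n).
$$
The construction is an exploration with hidden sets $G_n^-$. Let $K_n$ be their thresholds, which are independent. Slot $n$ can be released before the construction is aborted only if
$$
K_n\ge\nu_n:=\lceil A_n(1-z_n^{-1}-\delta_n)\rceil .
$$
Put $f_n=\min\{A_k,A_n\}$ and $\rho_n=\E(K_n^{-1}+m_n';\,K_n\ge\nu_n)$. The number $\rho_n$ depends only on the arrivals, and we use the same formula for all slots. Given the thresholds and the past, the number of marks that a release puts on $E_k$ has mean at most $f_n(K_n^{-1}+m_n')$. Its moment generating function at $s>0$ is at most $\exp((e^s-1)f_n(K_n^{-1}+m_n'))$.

On $\{K_n\ge\nu_n\}$ we have $f_n(K_n^{-1}+m_n')\le2+\log A_k$, by \eqref{reg}. Take $s=A_k^{-1/4}$, so that the last exponent is $o(1)$. Averaging over the thresholds gives
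\begin{equation}\label{mgf}
\E Z_k(I)\le\sum_{n\in I}f_n\rho_n,\qquad\E e^{sZ_k(I)}\le\exp\Big((1+o(1))s\sum_{n\in I}f_n\rho_n\Big).
\end{equation}

By \eqref{K}, with $c=c(A_n)$,
$$
\rho_n\le\frac c{A_n}(1+C\delta_nc)\exp\big(-c(1-z_n^{-1}-C\delta_n)\big).
$$
The right-hand side decreases in $c\ge3$, and $c(A_n)\ge g(A_n)+a'=(1+o(1))z_n$. Hence
$$
\rho_n\le\frac{(1+o(1))e^{1-a'}}{A_nz_n^2\log A_n}.
$$
Since $A_n=(1+o(1))(N+\lambda n)$, comparison with integrals gives
\begin{equation}\label{sums}
\sum_{n\ge k}\rho_n\le\frac{(1+o(1))e^{1-a'}}{\lambda z_k},\qquad\sum_{n<k}A_n\rho_n\le\frac{CA_k}{\log A_k}.
\end{equation}

Split the slots with $z_n\le A_k^3$ into $O(\log A_k)$ residue classes, none of which contains two neighbours. To each class apply the exponential bound in \eqref{mgf}, with a deviation of $\sqrt{A_k}$. To each remaining slot apply the first bound, with $I=\{n\}$. By \eqref{sums}, these remaining slots put $O(A_k^{-2})$ marks on $E_k$ in expectation on $\Omega$. Thus, on $\Omega$ and outside an event of probability $O(A_k^{-2})$, the total number of marked messages in $E_k$ is at most
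\begin{equation}\label{total}
(1+o(1))\sum_{n<t}\min\{A_k,A_n\}\rho_n+A_k^{2/3}.
\end{equation}
The last term includes the exceptional slots. Note that $\sum_kA_k^{-2}=o(1)$.

\smallskip
{\it Step 4: conclusion.} By \eqref{sums} and $e^{1-a'}<\lambda$, the quantity \eqref{total} is less than $A_k/z_k$ for all $k$, once $N$ is large. So the construction is aborted with probability $o(1)$, uniformly in $t$. These events increase with $t$. Hence, with probability $1-o(1)$, it is aborted for no $t$, and its final marked set is always $M_t$.

Now use \eqref{total} with $k=t$, for every $t$. With probability $1-o(1)$ we obtain $|M_t|\le CA_t/\log A_t\le\delta_tA_t$ for all $t$. This is \eqref{Mt}, and Theorem \ref{t1} is proved.

\section{Proof of Theorem \ref{t2}}

Put $\theta=1-e^{-c}$. Fix $0<\eps<(\lambda-\theta)/4$ and $j\ge2$ with $\P(\xi_0=j)>0$. Choose $N$ so that
$$
-\log(1-\mu(q))\le(c+\eps)/q\le\eps\qquad\text{for }q\ge N .
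$$
Count time from an arbitrary finite stopping time, and call the messages that arrive from then on {\it fresh}. Let $d_n$ be $\sum_{k<n}\xi_k$ minus the number of slots $k<n$ in which a fresh message transmits. Each slot decodes at most one of its members, so $q_n\ge d_n$.

For large $n_0\ge N$, with positive probability $\xi_k=j$ for $k<n_0$ and $\sum_{k<n}\xi_k\ge(\lambda-\eps)n$ for all $n$. Condition on such an arrival sequence. Then $d_n\ge n$ for $n\le n_0$. Let $\tau>n_0$ be the first $n\ge N$ with $d_n<N$.

We {\it track} a fresh message from its arrival if it arrives in a slot $k\ge N$. Otherwise we track it from the end of its first transmission in a slot $k\ge N$. At most $(j+1)N$ slots contain a transmission of an untracked fresh message.

Tracking starts with $b_{i,k}=0$. By Lemma \ref{l1}(I), whether or not the message transmits,
$$
(1-b_{i,k+1})(1-\pi_{i,k})\ge(1-b_{i,k})(1-\mu_k).
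$$
Therefore $\prod(1-\pi_{i,k})\ge\prod(1-\mu_k)$ over every initial part of its tracking period. Put $H_k=-\sum_i\log(1-\pi_{i,k})$, the sum being over the tracked messages. For $n\le\tau$ we get
$$
\sum_{k<n}H_k\le-\sum_{N\le k<n}(q_k+\xi_k)\log(1-\mu_k)\le(c+\eps)n+\eps\sum_{k<n}\xi_k .
$$
The conditional probability that some tracked message transmits in slot $k$ is
$$
1-e^{-H_k}\le\theta+e^{-c}(H_k-c).
$$
By the Azuma--Hoeffding inequality, with probability at least $1/2$ the number of such slots before $n$ exceeds the sum of their conditional probabilities by at most $\eps n+C$, for all $n$. In that case
\begin{equation}\label{lin}
d_n\ge(\lambda-\theta-4\eps)n-C'
\end{equation}
for $n\le\tau$, where $C'$ does not depend on $n_0$. Choose $n_0$ so that the right-hand side is at least $N$ for $n\ge n_0$. Then $\tau=\infty$.

So, whatever the past, \eqref{lin} holds for all $n$ with a probability bounded away from zero. If it fails, we start again at the first failure. Almost surely one attempt never fails, and then $\liminf q_n/n\ge\lambda-\theta-4\eps$. Letting $\eps\downarrow0$ completes the proof.

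\section{Conclusion}

With an ideal cancelling receiver, the users of \cite{FKT} can be made stable at every input rate below one, for input with an exponential moment. One harvesting law, such as $\mu(q)=(\log\log q)/q$ for large $q$, does this for all such inputs and all $p$. The total power has to be unbounded. Among the laws of Theorem \ref{t1}, it may exceed $\log\log q+3\log\log\log q$ by at most one in the limit.

The results rely on perfect cancellation and unlimited memory at the receiver. They concern stability rather than delay: our bound on the time needed to clear a backlog of $N$ messages is $\exp((\log N)^C)$. We have not treated the critical rate $\lambda=e^{1-a}$, or laws with $q\mu(q)>\log q$.

\end{document}
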